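# Knowing Who Heard: A Computability Dichotomy for Multiagent Planning Under Communication Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that shares information over an unreliable network must decide how far to rely on it. Existing methods for reach-avoid tasks bound what a given policy loses when messages are dropped, but they do not say how well the best policy can do. In this work, we determine exactly when that can be computed. We consider all networks whose links fail independently at each step, including point-to-point, acknowledged, broadcast and team-wide links. We call a network *anchored* if it is strongly connected and the outcome of some link reaches every agent over connections that never fail. On every anchored network, an optimal policy exists and its success probability can be approximated to any precision, however often the lossy links fail. On every other network, no algorithm can distinguish tasks with optimal success probability at least 0.99 from tasks where it is at most 0.01, however rarely the links fail. Planning is therefore computable for a channel that the whole team sees fail 99 percent of the time. It is uncomputable for two agents whose links each lose one message in a million without telling the sender. Acknowledging one link restores computability for two agents. For three agents, acknowledging every link does not.

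## 1 Introduction

Cooperating agents usually observe different parts of their environment and need communication to act on what their teammates see. Real links drop messages. The designer of such a team wants to know the best probability of completing a task over the available network, and a policy that achieves it.

Karabag, Neary and Topcu [12] study this problem for cooperative Markov games with reach-avoid objectives. They bound the loss that a joint policy suffers under communication failures in terms of its total correlation, and they synthesize policies by locally optimizing a proxy for the bound. Their work leaves two questions open. First, can the true optimum be computed at all? The horizon and the length of an outage are both unbounded, so exhaustive search does not apply. Second, their agents all learn at once whether communication is available, whereas a sender on a real network often does not know whether it was heard. How much does this assumption matter?

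In this work, we show that the second question decides the first, and we classify all networks of independent links (Theorem 8.1). We make the following contributions.

*(1) Optimal Planning on Anchored Networks.* A network is anchored if it is strongly connected and the outcome of at least one link reaches the whole team over reliable connections. On such networks we prove that an optimal policy exists. We also give an explicit horizon beyond which almost nothing can be gained. The optimum can therefore be approximated to any precision. This covers the channel of [12] at every failure probability below one.

*(2) Uncomputability on All Other Networks.* For every unanchored network we construct tasks in which any reaction to a message risks more, through miscoordination, than it can gain. The optimal success probability of such a task equals the value of a probabilistic automaton, up to an arbitrarily small error. It therefore admits no nontrivial approximation. The construction allows messages of unlimited size and arbitrarily small positive failure probabilities.

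*(3) Knowledge of Failures Versus Rate of Failures.* The classification depends on which links can fail and on who notices, and not on the failure rates. The same contrast appears in performance. For every unanchored network we give a task that it cannot complete with probability above $\varepsilon$, while every anchored network completes it almost surely.

**Outline.** Related work is in §2 and background is in §3. We state the problem in §4 and define anchored networks in §5. The two halves of the classification are in §6 and §7, and §8 combines them. We solve an example exactly in §9. All proofs are in the supplementary material.

## 2 Related Work

Decentralized planning is NEXP-complete for finite horizons [6]. For infinite horizons, the optimal reachability probability of even one partially observing agent cannot be approximated [8, 13]. The bounds of [12], and their extension to restricted communication [21], concern particular classes of policies. Models with random delays, erasures or synchronization have been treated by dynamic programming and search [2, 22, 23], often through the common information approach [15]. By contrast, we optimize an undiscounted objective over all policies, and we allow networks on which common information about the state never arises.

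The closest positive results concern *revealing* POMDPs, in which a single agent is told the state with positive probability at each step [4]. Asadi, Chatterjee, Lurie and Saona [3] approximate their values by showing that some optimal policy makes progress with probability bounded away from zero. We share that goal, but their result does not apply here. A coordinator for our agents has unboundedly many hidden states and actions, since private histories grow during an outage. Moreover, a revelation may take several steps, during which the agents must act without knowing whether it will succeed.

Distributed synthesis against a worst-case environment is undecidable in general [17]. Its decidable cases have been characterized for reliable architectures [10] and for two processes with adversarial links whose status both observe [5]. It is also decidable when common knowledge of the state recurs along every play [7]. By contrast, our failures are random and our objective is quantitative, which moves the boundary. Permitting a total outage causes undecidability in [5], but not in our setting. In linear-quadratic control, acknowledgments determine whether optimal controllers have a simple structure [20], and acknowledged links admit explicit decentralized solutions [16].

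Our negative result builds on three known ideas. Chains of indistinguishable executions come from the two generals problem [1, 11]. Weighing such chains by their probabilities comes from the electronic mail game [19] and infection arguments [14]. Repeating a rarely conclusive test is a device used in [8]. Forcing blindness by requiring two executions to choose equal actions also appears in work on probabilistic hyperproperties [9]. These impossibility arguments do not settle our question by themselves, because agents can make the probability of disagreeing about any fixed past event exponentially small. The new step is to show that this is still too slow.

## 3 Preliminaries

There are $N\ge2$ agents, indexed by $[N]$. Agent $i$ has a finite state set $\mathcal S^i$ and a finite action set $\mathcal A^i$. A *game* consists of an initial joint state in $\mathcal S=\prod_i\mathcal S^i$, a rational transition function $\mathcal T:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$ with $\mathcal A=\prod_i\mathcal A^i$, and disjoint target and avoid sets of joint states. As in [12], the dynamics are *independent* if $\mathcal T$ is a product of local transition functions. Our negative results use only independent dynamics. Our positive results hold for every $\mathcal T$.

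The task *ends* at the first time $\tau$ at which the joint state lies in the target set or the avoid set. It *succeeds* if $\tau<\infty$ and $\mathbf s_\tau$ is a target state. The process keeps running afterwards, and the agents need not know that the task has ended.

A *probabilistic finite automaton* $\mathcal P$ has a finite state set $Z$, an initial state $z_0$, accepting states $F\subseteq Z$, and a rational stochastic matrix for each letter of an alphabet $\Sigma$. Let $\operatorname{acc}(w)$ be the probability that the word $w$ leads from $z_0$ into $F$, and let $\operatorname{val}(\mathcal P)=\sup_w\operatorname{acc}(w)$. The following is the only external result that we use.

**Fact 3.1** (Condon and Lipton [8]; see [13] and [18, Theorem 7 and §4.3.3])**.** *Fix a rational $\varepsilon\in(0,1/2)$. No algorithm, given $\mathcal P$ with the promise that $\operatorname{val}(\mathcal P)\ge1-\varepsilon$ or $\operatorname{val}(\mathcal P)\le\varepsilon$, decides which case holds.*

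## 4 Multiagent Planning Over Lossy Networks

A *network* is a finite family of links. A link $e$ has a nonempty set $I_e$ of *senders*, a nonempty set $O_e$ of *observers*, and a rational failure probability $q_e\in[0,1)$. It is *reliable* if $q_e=0$ and *lossy* otherwise.

Each agent keeps a time-stamped *record*. Each time $t=0,1,\dots$ has three phases.

1. Every agent $i$ appends its local state $s^i_t$ to its record.
2. Every link $e$ is down with probability $q_e$, independently of everything else. Each observer of $e$ appends the status of $e$. If $e$ is up, the observer also appends the records of the senders of $e$, as they stood after phase 1.
3. Every agent chooses an action as a function of its record.

A link from $i$ to $j$ has $I_e=\{i\}$ and $O_e=\{j\}$. It is *acknowledged* if instead $O_e=\{i,j\}$, so that the sender also sees the status. The intermittent channel of [12] is a single link with $I_e=O_e=[N]$. We call it the *all-or-nothing channel*.

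A *policy* $\pi$ assigns an action to every record of every agent. Whole records are transmitted, so policies can simulate any communication protocol. Private or shared randomness cannot help, since a randomized policy is an average of deterministic ones. Let $v^*$ be the supremum of the success probability over all policies. Let $v^*_T$ be the largest probability of succeeding by time $T$.

A *history at time $t$* is a sequence $h=\mathbf s_0\omega_0\dots\mathbf s_{t-1}\omega_{t-1}\mathbf s_t$, where $\omega_u$ lists the link statuses at time $u$. It is *live* if the task has not ended by time $t$.

**Problem statement.** (1) Determine the networks on which $v^*$ can be approximated for every game. (2) On those networks, synthesize policies that are within any prescribed $\varepsilon$ of optimal.

**An illustrative example.** Two robots carry a load toward a gate. At each step each chooses *wait* or *go*, and they drop the load if they choose differently. Only the first robot sees the gate. The gate opens rarely and briefly, and most openings are traps.

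With the all-or-nothing channel, the robots can wait until they both learn of a safe opening and then go together. With one lossy link in each direction, the first robot cannot be sure that its report arrived. Further messages shrink this doubt, but the opening may close while they are exchanged. We return to this example in §9.

## 5 Common Knowledge Under Communication Loss

For a set $B$ of agents, let $\operatorname{Reach}(B)$ be the smallest superset of $B$ with the following property: if it contains a sender of a reliable link, then it contains all observers of that link. A network is *strongly connected* if the directed graph with arc set $\bigcup_e I_e\times O_e$ is strongly connected.

**Definition 5.1.** A link $e$ is an *anchor* if $\operatorname{Reach}(O_e)=[N]$. A network is *anchored* if it is strongly connected and has an anchor. Otherwise it is *unanchored*.

| Network | Anchored |
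|---|---|
| All-or-nothing channel, any $q<1$ | yes |
| No links | no |
| Two agents, one lossy link in each direction | no |
| The same, with one of the links acknowledged | yes |
| The same, with one of the links reliable | yes |
| Three or more agents, lossy acknowledged links between all pairs | no |
| Lossy links to a hub agent, reliable links from it | yes |

An anchor lets the team turn a past history into common knowledge. A *relay* is a sequence of links $e_1,\dots,e_m$ such that:

- every agent is a sender of some $e_j$;
- for $j<m$, some observer of $e_j$ is a sender of $e_{j+1}$;
- $e_m$ is an anchor.

Given a relay, let $r\le N-1$ be the number of reliable hops needed to reach every agent from $O_{e_m}$, and put $d=m+r$. *Block $k$* consists of the times $kd,\dots,kd+d-1$. The *$j$-th attempt* of block $k$ succeeds if $e_j$ is up at time $kd+j-1$. Let $W_k$ be the event that all $m$ attempts of block $k$ succeed. This event has positive probability and is independent of the history at time $kd$. For the all-or-nothing channel, $m=d=1$.

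**Lemma 5.2.** *Every anchored network has a relay. For every relay and every block $k$, the following hold.*

*(a) After phase 2 of time $kd+j-1$, each observer of $e_j$ can tell from its record whether the first $j$ attempts of the block all succeeded.*

*(b) After phase 2 of time $kd+d-1$, every agent can tell whether $W_k$ occurred. If it did, every agent can reconstruct the history at time $kd$.*

## 6 Performance Guarantees on Anchored Networks

In this section, we fix an anchored network, a relay and a game. The difficulty is that a good policy might wait for an extremely rare pattern of states and failures before it acts. We show that it never needs to.

**Relating optimal policies to successful relays.** For $\lambda\in(0,1)$, define the discounted payoff $R=\lambda^\tau\mathbf 1\{\text{success}\}$. Call a policy *$\lambda$-optimal* if it maximizes $\mathbb E[R]$. Such policies exist by compactness. In the next three lemmas, $\pi$ is $\lambda$-optimal, and $h$ is a live history at a time $kd$ that has positive probability under $\pi$. Define
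$$u(h)=\lambda^{-kd}\,\mathbb E^\pi[R\mid h,W_k].$$

A *block rule from $\mathbf s$* assigns actions to the records that can occur at times $0,\dots,d-1$ when the game starts at $\mathbf s$ and $W_0$ occurs. Let $n$ be the number of pairs consisting of a joint state and a block rule from it. This number is finite, computable and independent of $\lambda$. For the all-or-nothing channel, $n=|\mathcal S||\mathcal A|$.

**Lemma 6.1.** *As $k$ and $h$ vary, $u(h)$ takes at most $n$ distinct values.*

Agents can always pretend that a message was lost. Under an optimal policy, a successful relay must therefore be good news.

**Lemma 6.2.** $\mathbb E^\pi[R\mid h,W_k,W_{k+1}]\ge\mathbb E^\pi[R\mid h,W_k].$

**On the rate of progress.** Let $p$ be the smallest positive entry of $\mathcal T$, and put
$$\rho=\Big(p\prod_{e\text{ lossy}}\min(q_e,1-q_e)\Big)^d .$$
Every possible extension of a history by one block has conditional probability at least $\rho$. We only use extensions in which the relay succeeds, so for the all-or-nothing channel one may take $\rho=p(1-q)$.

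**Lemma 6.3.** *If $u(h)>0$, then $h$ has an extension $h'$ at time $(k+1)d$, with $\Pr(h'\mid h)\ge\rho$, such that either the task has succeeded in $h'$, or $h'$ is live and $u(h')>u(h)$.*

By Lemma 6.1, the value cannot increase $n$ times in a row. The resulting rate of progress does not depend on $\lambda$, so it survives the limit $\lambda\to1$.

**Theorem 6.4.** *On an anchored network, every game has a policy $\pi^*$ such that, for every integer $j\ge0$ and $T=jnd$,*
$$\Pr\nolimits^{\pi^*}(\text{success},\ \tau\le T)\ \ge\ v^*-(1-\rho^n)^j .$$
*In particular, $\pi^*$ is optimal, and $v^*_T\le v^*\le v^*_T+(1-\rho^n)^j$.*

## 7 Performance Limits on Unanchored Networks

We first treat networks that satisfy
$$\operatorname{Reach}(\{1\})\ne[N],\qquad\operatorname{Reach}(O_e)\ne[N]\ \text{ for every lossy link }e. \tag{U}$$
The proof of Theorem 7.3 reduces every unanchored network to this case. Let $M$ be one plus the number of lossy links. Put $\kappa=\frac12\prod_{e\text{ lossy}}q_e$, and fix a rational $c\in(0,\kappa/2]$.

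**A game that runs an automaton.** Given $\mathcal P$, choose an integer $Q$ and a map $\delta:Z\times\Sigma\times[Q]\to Z$ that realizes the transitions of $\mathcal P$ when its last argument is uniform. Let $\eta_0,\eta_1,\dots$ be independent random variables. Each equals $0$ with probability $1-c$ and is otherwise uniform on $[Q]$.

Every agent has the action set $\Sigma\cup\{\sharp\}$. Its local state stores its last action, initially $\sharp$. The local state of Agent 1 also has a *core* in $Z\cup\{\mathsf{idle},\mathsf{yes},\mathsf{no}\}$, initially $z_0$. The cores $\mathsf{yes}$ and $\mathsf{no}$ are absorbing. Otherwise the core at time $t+1$ is given by the following table.

| Core at time $t$ | Action of Agent 1 | If $\eta_{t+1}\ne0$ | If $\eta_{t+1}=0$ |
|---|---|---|---|
| $z\in Z$ | $a\in\Sigma$ | $\delta(z,a,\eta_{t+1})$ | $\mathsf{idle}$ |
| $z\in Z$ | $\sharp$ | $\mathsf{yes}$ if $z\in F$, else $\mathsf{no}$ | $z_0$ |
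| $\mathsf{idle}$ | $a\in\Sigma$ | $\mathsf{idle}$ | $\mathsf{idle}$ |
| $\mathsf{idle}$ | $\sharp$ | $z_0$ | $z_0$ |

These dynamics are independent. The task ends in a *clash* if the stored actions are not all equal. If they are equal, it ends in success when the core is $\mathsf{yes}$ and in *rejection* when the core is $\mathsf{no}$. Clashes and rejections form the avoid set.

If all agents repeat $w\sharp$ forever, they succeed with probability $\operatorname{acc}(w)$. To do better, they must react together to the state of the automaton.

**On the cost of reacting together.** Fix a policy. An execution is determined by a sequence of independent *variables*, which we order by time. Time $t$ contributes $M$ variables: first $\eta_t$, then the statuses of the lossy links in a fixed order. The variable $\eta_0$ has no effect. The *quiet* value of $\eta_t$ is $0$, and the quiet value of a status is "down". The *quiet extension* of a finite prefix sets all later variables to their quiet values.

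**Lemma 7.1.** *Assume (U). Suppose that two sequences differ in exactly one variable and that both are quiet after it. Then some agent has the same record in both executions at all times.*

A *round starts* at time $t_0$ if $\tau>t_0$ and either $t_0=0$ or Agent 1 played $\sharp$ at time $t_0-1$. The core is then $z_0$. The *plan* of the round is the sequence $b_{t_0},b_{t_0+1},\dots$ of actions that Agent 1 would take on the quiet extension of the variables through time $t_0$. Let $t_1\le\infty$ be the first time at which the plan prescribes $\sharp$.

The round has a *deviation* at a time $t\in[t_0,t_1]$ if:

- all agents followed the plan at times $t_0,\dots,t-1$;
- $\eta_{t_0+1},\dots,\eta_t$ are all nonzero;
- some agent does not play $b_t$ at time $t$.

Let $D_t$ be the event that some round has a deviation at time $t$. That round is unique, since it starts just after the last $\sharp$ that Agent 1 played before $t$, or at time $0$ if there is none.

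The next lemma is the main step. The automaton survives $j$ further steps with probability $c^j$, while $j$ quiet steps have probability at least $\kappa^j$. Opportunities thus vanish faster than the agents can agree on them.

**Lemma 7.2.** *Assume (U). Every policy satisfies*
$$\sum_{t\ge0}\Pr(D_t)\ \le\ \frac{4M}{\kappa}\,\Pr(\text{clash}).$$

A deviation can change the verdict of the automaton only if the next $\eta$ is nonzero, which has probability $c$. For small $c$, deviations therefore cost more than they earn.

**Theorem 7.3.** *Fix an unanchored network and a rational $\varepsilon\in(0,1)$. From any probabilistic automaton $\mathcal P$ one can construct a game with independent dynamics such that*
$$\operatorname{val}(\mathcal P)\ \le\ v^*\ \le\ \max\big(\operatorname{val}(\mathcal P),\varepsilon\big).$$
*The lower bound is approached by policies that ignore all messages.*

## 8 Joint Policy Synthesis

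In this section, we combine the preceding results to answer the problem statement.

**Theorem 8.1 (Dichotomy).** *Fix a network.*

*(a) If it is anchored, then every game has an optimal policy. There is an algorithm that, given a game and a rational $\varepsilon>0$, computes $v^*$ to within $\varepsilon$ and outputs a policy with success probability at least $v^*-\varepsilon$.*

*(b) If it is unanchored, then for every rational $\varepsilon\in(0,1/2)$, no algorithm distinguishes games with $v^*\ge1-\varepsilon$ from games with $v^*\le\varepsilon$. This holds even for independent dynamics.*

The success probability of a policy with finite memory and finitely many messages can be computed exactly. By part (b), on an unanchored network no algorithm always returns such a policy within a fixed distance less than one of optimal. This limitation applies to every synthesis objective, including those based on total correlation.

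**Synthesis for the all-or-nothing channel.** In [12] the agents exchange only their current local states. The next proposition shows that this loses nothing, and it bounds the memory that is needed.

**Proposition 8.2.** *Consider the all-or-nothing channel with $q\in(0,1)$.*

*(a) Some optimal policy lets each agent's action depend only on the most recently shared joint state, if any, and on the agent's own states since then.*

*(b) Let $n=|\mathcal S||\mathcal A|$ and $T=n\lceil(p(1-q))^{-n}\ln(2/\varepsilon)\rceil$ for $\varepsilon\in(0,1)$. Some policy of this form is within $\varepsilon$ of optimal and stores at most $L=\lceil\ln(2T/\varepsilon)/\ln(1/q)\rceil$ of the agent's own states. For fixed $q$, such a policy can be found in time doubly exponential in a polynomial in the size of the game and $\log(1/\varepsilon)$.*

## 9 A Worked Example

We formalize the example of §4 as a game from §7. The alphabet has the single letter *wait*, and $\sharp$ is *go*. The automaton has the states $z_0$, $\mathsf{safe}$ and $\mathsf{trap}$. From $z_0$, waiting leads to $\mathsf{safe}$ with probability $\varepsilon$ and to $\mathsf{trap}$ otherwise. These two states are absorbing, and only $\mathsf{safe}$ is accepting. The core $\mathsf{idle}$ represents a closed gate.

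**Proposition 9.1.** *Fix an unanchored network and a rational $\varepsilon\in(0,1)$. The game that Theorem 7.3 builds from this automaton has $v^*=\varepsilon$ on that network. The same game has $v^*=1$ on every anchored network with the same agents.*

For two robots whose links each fail with probability $q$, the construction uses $c=\varepsilon q^2/24$. No protocol over these links then does better than ignoring them. Over an all-or-nothing channel, the same robots succeed almost surely, even if the channel almost always fails.

## 10 Conclusions

In this work, we classify the networks of independently failing links on which optimal reach-avoid planning can be approximated. The boundary is the ability to make the team's state common knowledge. Simultaneous detection of failures, as assumed in [12], is one way to obtain that ability. Links that merely fail rarely do not provide it.

The results have two limitations. Our algorithms establish computability and are not practical. Our hard games use transition probabilities that are small compared with the failure probabilities. We do not know whether planning on an unanchored network becomes computable when its links are sufficiently reliable relative to the smallest transition probability.

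## References

[1] E. Akkoyunlu, K. Ekanadham, R. Huber. Some constraints and tradeoffs in the design of network communications. *SOSP*, 1975.

[2] M. Al-Husseini, M. Kochenderfer, K. Wray. A semi-decentralized approach to multiagent control. arXiv:2603.11802, 2026.

[3] A. Asadi, K. Chatterjee, D. Lurie, R. Saona. Revealing POMDPs: Qualitative and quantitative analysis for parity objectives. arXiv:2511.13134, 2025.

[4] M. Belly, N. Fijalkow, H. Gimbert, F. Horn, G. Pérez, P. Vandenhove. Revelations: A decidable class of POMDPs with omega-regular objectives. *AAAI*, 2025.

[5] B. Bérard, B. Bollig, P. Bouyer, M. Függer, N. Sznajder. Synthesis in presence of dynamic links. arXiv:2002.07545, 2020.

[6] D. Bernstein, R. Givan, N. Immerman, S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research* 27, 2002.

[7] D. Berwanger, A. B. Mathew. Infinite games with finite knowledge gaps. arXiv:1411.5820, 2014.

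[8] A. Condon, R. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.

[9] R. Dimitrova, B. Finkbeiner, H. Torfah. Probabilistic hyperproperties of Markov decision processes. *ATVA*, 2020.

[10] B. Finkbeiner, S. Schewe. Uniform distributed synthesis. *LICS*, 2005.

[11] J. Halpern, Y. Moses. Knowledge and common knowledge in a distributed environment. *Journal of the ACM* 37, 1990.

[12] M. O. Karabag, C. Neary, U. Topcu. Planning not to talk: Multiagent systems that are robust to communication loss. *AAMAS*, 2022. arXiv:2201.06619.

[13] O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.

[14] S. Morris, R. Rob, H. S. Shin. p-Dominance and belief potential. *Econometrica* 63, 1995.

[15] A. Nayyar, A. Mahajan, D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Transactions on Automatic Control* 58, 2013.

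[16] Y. Ouyang, S. M. Asghari, A. Nayyar. Optimal infinite horizon decentralized networked controllers with unreliable communication. arXiv:1806.06497, 2018.

[17] A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. *FOCS*, 1990.

[18] G. Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.

[19] A. Rubinstein. The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review* 79, 1989.

[20] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, S. Sastry. Foundations of control and estimation over lossy networks. *Proceedings of the IEEE* 95, 2007.

[21] S. Soudijani, R. Dimitrova. Synthesis of communication policies for multi-agent systems robust to communication restrictions. arXiv:2505.13311, 2025.

[22] M. Spaan, F. Oliehoek, N. Vlassis. Multiagent planning under uncertainty with stochastic communication delays. *ICAPS*, 2008.

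[23] S. Sudhakara, D. Kartik, R. Jain, A. Nayyar. Optimal communication and control strategies in a multi-agent MDP problem. arXiv:2104.10923, 2021.

---

# Supplementary Material

## A Proofs for Technical Results

**Notation.** An agent's *fresh record from time $t$* is its record with all entries older than $t$ deleted, at every level of nesting, and with the time stamps shifted back by $t$. It is the record that the agent would hold had the game started at time $t$. Given the history $h$ at time $t$, the fresh record also determines the full record. Hence $\pi$ and $h$ define a policy $\pi_h$ for the game started at the last state of $h$. Conditionally on $h$, the future is distributed as under $\pi_h$.

We realize the transitions as functions of independent random variables that are independent of the link statuses. Different policies can then be run on one probability space.

**Compactness.** Only finitely many records are possible at each time. The set of policies is therefore a countable product of finite sets, which is compact and metrizable. The probability of an event determined by time $T$ depends on finitely many coordinates of the policy. Successes after time $T$ contribute at most $\lambda^T$ to $\mathbb E[R]$, so $\mathbb E[R]$ is continuous in the policy. Thus $\lambda$-optimal policies exist.

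### Proof of Lemma 5.2

By strong connectivity, there is a walk along the arcs $\bigcup_eI_e\times O_e$ that visits every agent and ends at a sender of an anchor. List one link for each arc of the walk, followed by the anchor. This sequence is a relay.

We prove (a) by induction on $j$, together with the following claim. If the first $j$ attempts succeeded, then each observer of $e_j$ holds a record of every sender of $e_1,\dots,e_j$ that includes phase 1 of time $kd$.

An observer of $e_j$ sees the status of $e_j$. If the link is down, it knows that not all attempts succeeded. If the link is up, it receives the records of all senders of $e_j$. For $j>1$, one of these senders is an observer of $e_{j-1}$, and the induction hypothesis applies to that sender's record. This proves (a) and the claim.

For $j=m$, each observer of $e_m$ therefore knows whether $W_k$ occurred. If it did, the observer holds a record of every agent that includes phase 1 of time $kd$. These records determine the history at time $kd$, because every link has an observer. During the next $r$ steps, reliable links deliver the record of some observer of $e_m$ to every agent. This proves (b). ∎

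### Proof of Lemma 6.1

Let $\mathbf s$ be the last state of $h$, and let $\gamma$ be the block rule from $\mathbf s$ that $\pi_h$ induces. Let $U(\mathbf s,\gamma)$ be the supremum of $\mathbb E^\sigma[R\mid W_0]$ over the policies $\sigma$ that induce $\gamma$, for the game started at $\mathbf s$. It suffices to show that $u(h)=U(\mathbf s,\gamma)$.

Since $u(h)=\mathbb E^{\pi_h}[R\mid W_0]$, we have $u(h)\le U(\mathbf s,\gamma)$. Suppose that some $\sigma$ inducing $\gamma$ achieves more than $u(h)$. Modify $\pi$ as follows. If the history at time $kd$ was $h$ and $W_k$ occurred, then from time $(k+1)d$ on, every agent applies $\sigma$ to its fresh record from time $kd$. By Lemma 5.2(b), every agent can check this condition in time, so the modification is a policy.

On the event $h\cap W_k$, the policies $\pi_h$ and $\sigma$ choose the same actions during block $k$. The conditional payoff on this event thus becomes $\lambda^{kd}\,\mathbb E^\sigma[R\mid W_0]>\lambda^{kd}u(h)$. The event has positive probability, and nothing changes outside it. This contradicts the $\lambda$-optimality of $\pi$. ∎

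### Proof of Lemma 6.2

For $0\le j\le m$, let $E_j$ be the event that $h$ and $W_k$ occur and that the first $j$ attempts of block $k+1$ succeed. It suffices to prove $\mathbb E^\pi[R\mid E_j]\ge\mathbb E^\pi[R\mid E_{j-1}]$ for each $j\ge1$. This is an equality if $e_j$ is reliable, so assume that $e_j$ is lossy.

Let $t=(k+1)d+j-1$ be the time of the $j$-th attempt. By both parts of Lemma 5.2, each observer of $e_j$ can tell after phase 2 of time $t$ whether $E_j$ occurred.

Define a map $\psi$ on records as follows. Consider every record of an observer of $e_j$ that appears in the given record, at any level of nesting including the outermost, and that includes phase 2 of time $t$. If it shows that $E_j$ occurred, replace its entry for link $e_j$ at time $t$ by "down" and discard the contents of that entry.

Outside $E_j$, the map $\psi$ changes nothing. On $E_j$, it turns each agent's record into the record that the agent would hold, for the same sequence of states, had $e_j$ been down at time $t$. This includes the agents that have not heard from an observer of $e_j$ since then, whose records are the same in both cases.

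Let $\pi'=\pi\circ\psi$. By induction on time, the states and actions under $\pi'$ equal those under $\pi$ outside $E_j$. On $E_j$, they equal those under $\pi$ with the single status of $e_j$ at time $t$ changed to "down". That status is independent of all other underlying variables, and $E_{j-1}$ is a function of the other variables. Hence
$$\mathbb E^{\pi'}[R\mid E_j]=\mathbb E^\pi[R\mid E_{j-1},\ e_j\text{ down at time }t].$$
Since $\pi$ is $\lambda$-optimal and $\Pr(E_j)>0$, the left side is at most $\mathbb E^\pi[R\mid E_j]$. Finally, $\mathbb E^\pi[R\mid E_{j-1}]$ is a convex combination of the right side and $\mathbb E^\pi[R\mid E_j]$. It is therefore at most $\mathbb E^\pi[R\mid E_j]$. ∎

### Proof of Lemma 6.3

Consider the extensions $h'$ of $h$ at time $(k+1)d$ that have positive probability and in which $W_k$ occurs. Each has conditional probability at least $\rho$ given $h$. If the task has succeeded in one of them, we are done.

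Otherwise $R=0$ on those extensions that are not live. The event $W_{k+1}$ is independent of the history at time $(k+1)d$, so Lemma 6.2 gives
$$\lambda^{kd}u(h)\ \le\ \mathbb E^\pi[R\mid h,W_k,W_{k+1}]\ =\ \lambda^{(k+1)d}\sum_{h'\text{ live}}\Pr(h'\mid h,W_k)\,u(h').$$
Since $u(h)>0$, some live $h'$ satisfies $u(h')\ge\lambda^{-d}u(h)>u(h)$. ∎

### Proof of Theorem 6.4

Let $\pi_\lambda$ be $\lambda$-optimal. Call a positive-probability history *open* if it is live and success has positive conditional probability under $\pi_\lambda$. No extension of a history that is not open is open. Let $h$ be an open history at time $kd$. We distinguish two cases.

If $u(h)=0$, then $W_k$ occurs with conditional probability at least $\rho$, and in that case the history at time $(k+1)d$ is not open.

If $u(h)>0$, apply Lemma 6.3 repeatedly. The value of $u$ strictly increases until success occurs, and by Lemma 6.1 it can increase at most $n-1$ times. The task therefore succeeds by time $(k+n)d$ with conditional probability at least $\rho^n$.

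In both cases, the history at time $(k+n)d$ is open with conditional probability at most $1-\rho^n$. For $T=jnd$, it follows that
$$\Pr\nolimits^{\pi_\lambda}(\text{success},\ \tau>T)\le(1-\rho^n)^j .$$
Every policy $\sigma$ thus satisfies
$$\mathbb E^\sigma[\lambda^\tau\mathbf 1\{\text{success}\}]\ \le\ \mathbb E^{\pi_\lambda}[R]\ \le\ \Pr\nolimits^{\pi_\lambda}(\text{success},\ \tau\le T)+(1-\rho^n)^j .$$

By compactness, $\pi_\lambda$ converges to some policy $\pi^*$ along a sequence $\lambda\uparrow1$. For fixed $T$, the probability on the right eventually equals its value under $\pi^*$. The left side tends to the success probability of $\sigma$ by monotone convergence. Taking the supremum over $\sigma$ proves the stated inequality. Letting $j\to\infty$ shows that $\pi^*$ is optimal. ∎

### Proof of Lemma 7.1

Let the differing variable belong to time $t$. Put $B=\operatorname{Reach}(\{1\})$ if the variable is $\eta_t$, and $B=\operatorname{Reach}(O_e)$ if it is the status of a link $e$. By (U), some agent lies outside $B$. We show that all agents outside $B$ have the same records in both executions.

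The executions coincide before time $t$. At time $t$ there are two cases.

- *The variable is $\eta_t$.* Only the state of Agent 1 can differ, and $1\in B$. All lossy links are down at time $t$, since their statuses come after $\eta_t$. A reliable link with an observer outside $B$ has no sender in $B$.
- *The variable is the status of $e$.* All records agree after phase 1, so all transmitted records agree. Only the agents in $O_e\subseteq B$ see a difference.

In both cases, the records outside $B$ agree at the end of time $t$.

At later times all lossy links are down, so an agent outside $B$ receives records only from agents outside $B$. Its next state depends only on its own state, its own action and, for Agent 1, the next $\eta$, which is $0$ in both executions. The claim follows by induction on time. ∎

### Proof of Lemma 7.2

For a nonempty finite prefix $x$ of the sequence of variables, let $r(x)$ be the time to which its last variable belongs. Since $\eta_{r(x)}$ is part of $x$, the prefix determines the states through time $r(x)$. Call $x$ *active* if $\tau>r(x)$ on $x$. Let $t(x)\le\infty$ be the first time $t\ge r(x)$ at which the agents' actions are not all equal on the quiet extension of $x$.

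*Step 1: every deviation passes through a dangerous prefix.* Consider an execution in $D_t$, and let $t_0$ be the start of the deviating round. In this execution $\tau>t$, because all agents played the same letters of $\Sigma$ at times $t_0,\dots,t-1$.

List the prefixes of the execution, from the one ending with the last variable of time $t_0$ to the one ending with the last variable of time $t$. All of them are active. Consider the actions at time $t$ on their quiet extensions.

- On the first extension, Agent 1 plays $b_t$.
- On the last extension, the actions are the actual ones, so some agent does not play $b_t$.
- On two consecutive extensions, some agent plays the same action. Either the extensions are equal or Lemma 7.1 applies.

If the agents agreed at time $t$ on every extension, their common action would be $b_t$ throughout the list, which is a contradiction. So one of the listed prefixes $x$ has $t(x)\le t$.

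Since $r(x)\ge t_0$, the variables $\eta_{r(x)+1},\dots,\eta_t$ are nonzero in the execution. They are independent of $x$. A union bound over the active prefixes with $t(x)<\infty$, together with $c\le1/2$, gives
$$\sum_t\Pr(D_t)\ \le\ \sum_x\Pr(x)\sum_{t\ge t(x)}c^{\,t-r(x)}\ \le\ 2\sum_x\Pr(x)\,c^{\,t(x)-r(x)}. \tag{1}$$

*Step 2: every dangerous prefix leads to a likely clash.* Let $y(x)$ be the quiet extension of $x$, cut after the last variable of time $t(x)$. A whole quiet time step has probability $(1-c)\prod_{e\text{ lossy}}q_e\ge\kappa$, and so does any part of one. Hence
$$\Pr(y(x))\ \ge\ \Pr(x)\,\kappa^{\,t(x)-r(x)+1}. \tag{2}$$

On $y(x)$, the task has not ended by time $r(x)$. It does not end at the times $r(x)+1,\dots,t(x)$ either. Indeed, $\eta=0$ at these times, so the core does not become $\mathsf{yes}$ or $\mathsf{no}$, and the preceding actions agree by the choice of $t(x)$. The task therefore ends in a clash at time $t(x)+1$.

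Distinct sequences of the form $y(x)$ define disjoint events. This is clear if they have equal length, and otherwise they force different values of $\tau$. Their probabilities thus sum to at most $\Pr(\text{clash})$.

*Step 3: counting.* Fix such a sequence $y$ and an integer $j\ge0$. At most $M$ prefixes $x$ satisfy $y(x)=y$ and $t(x)-r(x)=j$, because each is a prefix of $y$ that ends within one specified time step. Substituting (2) into (1) and using $c\le\kappa/2$, we get
$$\sum_t\Pr(D_t)\ \le\ 2\sum_y\Pr(y)\sum_{j\ge0}\frac{M\,c^j}{\kappa^{j+1}}\ \le\ \frac{4M}{\kappa}\Pr(\text{clash}).\qquad∎$$

### Proof of Theorem 7.3

*Reduction to (U).* Suppose first that the network is strongly connected. Then it has no anchor, so $\operatorname{Reach}(O_e)\ne[N]$ for every link $e$. Agent 1 is an observer of some link, so $\operatorname{Reach}(\{1\})\ne[N]$ as well. Thus (U) holds.

If the network is not strongly connected, relabel the agents so that some agent cannot be reached from Agent 1, and make every link reliable. The new network satisfies (U). This change cannot decrease $v^*$. Indeed, for any fixed sequence of statuses, an agent in the reliable network can compute the record that it would hold under that sequence. It can therefore reproduce any policy conditioned on that sequence. It suffices to prove the upper bound for the new network.

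We use the game of §7 with $c=\varepsilon\kappa/(4M)$, where $\kappa$ and $M$ refer to the network that satisfies (U).

*Lower bound.* Let all agents repeat $w\sharp$. They never clash. Each repetition ends the task with probability $c^{|w|+1}>0$, and conditionally on ending it, succeeds with probability $\operatorname{acc}(w)$. Otherwise the core returns to $z_0$. Hence $v^*\ge\operatorname{acc}(w)$ for every $w$, on any network.

*Upper bound.* Let $\alpha=\max(\operatorname{val}(\mathcal P),\varepsilon)$. We may assume $\alpha<1$, and we put $\theta=\alpha/(1-\alpha)$. Fix a policy.

Consider a round that starts at $t_0$ and has $t_1<\infty$, and let $w=b_{t_0}\dots b_{t_1-1}$. Call the round *decisive* if $\eta_{t_0+1},\dots,\eta_{t_1+1}$ are all nonzero. A decisive round is *favorable* if the run of $\delta$ on $w$ from $z_0$, driven by $\eta_{t_0+1},\dots,\eta_{t_1}$, ends in $F$. Otherwise it is *unfavorable*. These notions refer to the plan, whether or not the agents follow it.

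The variables through time $t_0$ determine whether a round starts at $t_0$, and they determine its plan. Given these variables, the round is favorable with probability $c^{|w|+1}\operatorname{acc}(w)$ and unfavorable with probability $c^{|w|+1}(1-\operatorname{acc}(w))$. Let $Y^+$ and $Y^-$ count the favorable and unfavorable rounds. Since $\operatorname{acc}(w)\le\alpha$, summing over $t_0$ gives
$$\mathbb E[Y^+]\le\theta\,\mathbb E[Y^-]. \tag{3}$$

Let $X$ count the times $t$ at which $D_t$ occurs and $\eta_{t+1}\ne0$. The event $D_t$ is determined by the variables through time $t$. Lemma 7.2 and the choice of $c$ therefore give
$$\mathbb E[X]=c\sum_t\Pr(D_t)\le\varepsilon\Pr(\text{clash}). \tag{4}$$

We claim that, in every execution,
$$\mathbf 1\{\text{success}\}\le Y^++X,\qquad Y^-\le\mathbf 1\{\text{rejection}\}+X. \tag{5}$$

For the first inequality, suppose that the task succeeds at time $t'+1$, and let $t_0$ be the start of the last round. Agent 1 played letters of $\Sigma$ at times $t_0,\dots,t'-1$ and played $\sharp$ at time $t'$. The variables $\eta_{t_0+1},\dots,\eta_{t'+1}$ are all nonzero. If all agents followed the plan through time $t'$, then $t'=t_1$ and the round is favorable. Otherwise, the first time $t\le t'$ at which some agent left the plan is a deviation with $\eta_{t+1}\ne0$.

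For the second inequality, consider an unfavorable round. If all agents follow its plan through time $t_1$, then the task ends in rejection, and this happens for at most one round. Otherwise the round has a deviation at some $t\le t_1$ with $\eta_{t+1}\ne0$. Different rounds have deviations at different times. This proves (5).

Combining (3), (4) and (5), and using $(1+\theta)\varepsilon\le(1+\theta)\alpha=\theta$, we obtain
$$\Pr(\text{success})\ \le\ \theta\Pr(\text{rejection})+(1+\theta)\,\varepsilon\Pr(\text{clash})\ \le\ \theta\,\big(1-\Pr(\text{success})\big).$$
Hence $\Pr(\text{success})\le\theta/(1+\theta)=\alpha$. ∎

### Proof of Theorem 8.1

(a) An optimal policy exists by Theorem 6.4. Compute a relay and the numbers $n$ and $\rho$. Choose $j$ with $(1-\rho^n)^j\le\varepsilon$, and put $T=jnd$. There are finitely many policies for the first $T$ steps, and the probability that each succeeds by time $T$ is a computable rational number. Output the best one, extended arbitrarily, together with $v^*_T$. Theorem 6.4 gives both guarantees.

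(b) Apply Theorem 7.3 with the same $\varepsilon$. It maps automata with value at least $1-\varepsilon$ to games with $v^*\ge1-\varepsilon$. It maps automata with value at most $\varepsilon$ to games with $v^*\le\varepsilon$. The claim follows from Fact 3.1. ∎

### Proof of Proposition 8.2

(a) Fix $\lambda$. For each joint state $\mathbf s$, choose a policy $\sigma_{\mathbf s}$ that maximizes $\mathbb E[R\mid W_0]$ for the game started at $\mathbf s$. It exists by compactness.

Start from a $\lambda$-optimal policy, and modify it successively for $\ell=1,2,\dots$ as follows. From the $\ell$-th time at which the channel is up, the agents apply $\sigma_{\mathbf s}$ to their fresh records, where $\mathbf s$ is the joint state at that time. All agents know this time and this state, so each modification is a policy. None decreases $\mathbb E[R]$, by the choice of $\sigma_{\mathbf s}$.

The modified policies converge. Their limit is $\lambda$-optimal by continuity, and it has the stated form. Policies of this form constitute a closed set. If we use these limits as the policies $\pi_\lambda$ in the proof of Theorem 6.4, then the optimal policy $\pi^*$ has the same form.

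(b) Theorem 6.4, with $d=1$ and $\rho=p(1-q)$, shows that $\pi^*$ succeeds by time $T$ with probability at least $v^*-\varepsilon/2$. The probability that the channel is down at $L$ consecutive times before time $T$ is at most $Tq^L\le\varepsilon/2$. Let each agent play a fixed action whenever the current outage has lasted at least $L$ steps. The resulting policy stores at most $L$ of the agent's own states and is within $\varepsilon$ of optimal.

For fixed $q$, the number $L$ is polynomial in the size of the game and $\log(1/\varepsilon)$. There are doubly exponentially many policies of this form, and each induces a Markov chain of exponential size. Evaluating all of them finds the best one. ∎

### Proof of Proposition 9.1

The automaton has value $\varepsilon$, so Theorem 7.3 gives $v^*=\varepsilon$ on the given network.

On an anchored network, fix a relay. Let every agent wait at all times, with one exception. It plays $\sharp$ at the last step of block $k$ if $W_k$ occurred and the core at time $kd$ was $\mathsf{safe}$ or $\mathsf{idle}$.

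By Lemma 5.2(b), all agents make the same choice, so there is no clash. Waiting keeps the core in $\{\mathsf{safe},\mathsf{idle}\}$, so there is no rejection. Each $\sharp$ either ends the task in success or returns the core to $z_0$ at the start of the next block.

From such a start, the task succeeds within two blocks with probability at least $\varepsilon c^{2d}\Pr(W_0)>0$. Almost surely the agents play $\sharp$ again, since waiting eventually makes the core idle and the events $W_k$ occur infinitely often. The agents therefore keep making attempts, each with the same positive lower bound on its probability of success. They succeed with probability one. ∎
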